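# Two Projections in Series: Minimax-Optimal Exploration with Constant Step Sizes and No Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep reinforcement learning (RL) agents are trained with constant step sizes and keep no visit counts, while provably efficient Q-learning uses counts for both its step sizes and its bonuses. Zanger, Böhmer and Spaan proposed to replace counts by the Wasserstein disagreement of an ensemble that combines the categorical and quantile projections, but gave no exploration guarantee. We prove one for an ensemble that applies the two projections in series, so that each member performs quantile regression on a two-atom categorical projection of its target. At a constant step size, the disagreement of two such members scales as the inverse visit count and bounds their error up to a small additive term. Used as a bonus, it gives regret $\tilde O(\sqrt T)$ in every tabular episodic MDP. The same agent with either projection alone, or with the two averaged in parallel, has regret $\Omega(T^{2/3})$ at every step size. A variance-reduced version attains the minimax rate $\tilde O(\sqrt{H^3SAT})$. It is deterministic, uses each transition once, and has no counts, replay buffer or step-size schedule.

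## 1 Introduction

An agent that explores by optimism must know how much evidence supports each of its estimates. Theory supplies this information through visit counts. In optimistic Q-learning, the count sets the exploration bonus and also the step size, which shrinks so that noise averages out (Jin et al., 2018).

Practical agents have neither mechanism. They measure uncertainty by the disagreement of an ensemble, and they learn at a fixed rate $\alpha$. This creates a problem that is already visible in a lookup table. An estimate needs about $1/\alpha$ samples to leave its initial value, and afterwards it fluctuates by about $\sqrt\alpha$. Over $T$ episodes, no choice of $\alpha$ makes $1/\alpha+T\sqrt\alpha$ smaller than order $T^{2/3}$.

Distributional RL offers more freedom, because its learners differ in how they *project* a target onto a finite representation. Zanger et al. (2024) combined a categorical and a quantile learner in one ensemble, PE-DQN. They observed that its disagreement resembles an inverse visit count, and that it explores better than ensembles with one projection. Their theory concerns exact operators. It leaves open whether the disagreement of trained members is a valid bonus, and whether two projections can provably do something that one cannot.

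We answer both questions for a different way of combining the same projections. The categorical projection preserves the mean of a target and concentrates its mass on fixed atoms. Between those atoms the quantile loss is linear, so a quantile estimate accumulates evidence there without forgetting it. The composition learns as though its step size were $1/n$ after $n$ visits, although the step size never changes.

Our contributions are as follows.

(1) We show that the Wasserstein disagreement of two composed learners is an inverse count and an error bound (Proposition 1). Propagating it through Bellman backups gives regret $\tilde O(H^3\sqrt{SAT})$ (Theorem 2).

(2) We show that this agent needs the composition. With either projection alone, or with any average of the two, its regret is $\Omega(T^{2/3})$ on a two-armed bandit, whatever the step size and the number of atoms (Theorem 3).

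(3) We use propagated disagreement to trigger variance reduction and obtain regret $\tilde O(\sqrt{H^3SAT}+H^7SA)$ (Theorem 4). The leading term is minimax optimal.

## 2 Related Work

The categorical and quantile learners are due to Bellemare et al. (2017) and Dabney et al. (2018). With the tabular update of Rowland et al. (2018), the mean of a categorical learner follows scalar Q-learning (Lyle et al., 2019). Work on quantile learners has concentrated on policy evaluation (Rowland et al., 2023; Cheng et al., 2026). The regret benefits of distributional RL proved by Wang et al. (2023) concern likelihood-based algorithms and not incremental updates.

Ensembles are a standard tool for exploration (Osband et al., 2016). The closest guarantee is that of Cassel and Rosenberg (2026), who obtain optimal variance-dependent regret without a bonus. Their method stores transitions, divides them evenly among logarithmically many members, and replans by value iteration in each episode. Tiapkin et al. (2023) obtain $\tilde O(\sqrt{H^5SAT})$ with an ensemble of Q-learners whose random step sizes depend on counts. The minimax-optimal model-free algorithms of Zhang et al. (2020) and Li et al. (2021) also use counts, as do earlier methods based on optimistic initialization (Even-Dar and Mansour, 2001; Strehl et al., 2006). In bandits, Exp3 achieves $\sqrt T$ regret at a constant step size through randomization and importance weights (Auer et al., 2002). To our knowledge, no earlier value-learning algorithm has $\sqrt T$ regret in MDPs with constant step sizes, no counts and no stored data.

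We borrow several ideas. Each atom of our learner is a truncated CUSUM statistic (Page, 1954). Recovering a mean from a family of threshold problems resembles the probing reduction of Langford and Zadrozny (2005). Lee and Oh (2025) showed that an explicit bonus proportional to $1/n$ suffices for minimax regret. The $1+1/H$ recursion in our proofs is from Jin et al. (2018). Section 5 adapts the reference-advantage decomposition of Zhang et al. (2020) and the early settlement of Li et al. (2021).

## 3 Background

We consider an episodic MDP with $S$ states, $A$ actions and horizon $H$. At stage $h$, a pair $(s,a)$ produces a reward $r\in[0,1]$ and a successor $s'$ from a stage-dependent joint law. We write
$$P_hf(s,a)=\mathbb E[f(s')],\qquad \mathcal T_hf(s,a)=\mathbb E[r+f(s')],\qquad L_h=H-h+1.$$
In episode $t$ the agent follows a policy $\pi_t$ from an arbitrary initial state $s_1^t$. Its regret is
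$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V_1^*-V_1^{\pi_t}\big)(s_1^t).$$
The minimax regret is of order $\sqrt{H^3SAT}$ up to logarithms (see Domingues et al., 2021, for the lower bound). Throughout, $\iota=\log(8SAHT^3)$, and $C,c>0$ are absolute constants.

### 3.1 Categorical and quantile distributional RL

The **categorical projection** $\Pi_C$ splits a point mass between the two neighbouring atoms of a fixed grid so as to preserve its mean. Points outside the grid go to the nearest endpoint. Given a target distribution $\nu$, the tabular categorical update is
$$\eta\leftarrow(1-\alpha)\eta+\alpha\,\Pi_C\nu. \tag{1}$$

The **quantile representation** is $\frac1K\sum_{k=1}^K\delta_{\theta_k}$, with levels $\tau_k=(2k-1)/(2K)$. Each atom is trained on the loss $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$. We use the implicit gradient step
$$\theta_k\leftarrow\arg\min_\theta\Big\{\mathbb E_{Z\sim\nu}\,\rho_{\tau_k}(Z-\theta)+\frac{(\theta-\theta_k)^2}{2\alpha}\Big\}. \tag{2}$$
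For $\nu=\delta_y$, this is the usual step $\alpha(\tau_k-\mathbb 1\{y<\theta_k\})$, stopped at $y$ if it would overshoot.

## 4 Exploration with composed projections

Let $y\in[0,L]$ be a target value, and let $\Pi_C$ have the two atoms $0$ and $L$. We apply (2) to
$$\nu=\Pi_C\delta_y=(1-y/L)\,\delta_0+(y/L)\,\delta_L.$$
The quantile loss then has slope $1-\tau_k-y/L$ on $[0,L]$ and increases away from that interval. The update is therefore
$$\theta_k\leftarrow\operatorname{clip}_{[0,L]}\big(\theta_k+\alpha(\tau_k-1+y/L)\big). \tag{3}$$

A change of variables shows what (3) computes. Put $x_k=\theta_k/L$, $c_k=L(1-\tau_k)$ and $B=L^2/\alpha$. Then
$$x_k\leftarrow\operatorname{clip}_{[0,1]}\big(x_k+(y-c_k)/B\big). \tag{4}$$
Atom $k$ accumulates evidence on whether the target mean exceeds the threshold $c_k$. It needs a total of $B$ to cross the interval, so we call $B$ the *barrier*. The thresholds are the midpoints of $K$ cells of width $\Delta=L/K$, and the learner's mean is $\Delta\sum_kx_k$.

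### 4.1 From disagreement to optimistic bounds

A *pair* consists of two learners that receive the same targets. The upper member starts at $\delta_L$ and the lower member at $\delta_0$. Let $Q_n^+$ and $Q_n^-$ be their means after $n$ updates, and let $Q_n=(Q_n^++Q_n^-)/2$. The update preserves the order of the members, so their $1$-Wasserstein distance is $w_n=Q_n^+-Q_n^-$.

**Proposition 1.** *Let $1\le L\le H$, $1/T\le\alpha\le1$, $K\ge L/\alpha$ and $\epsilon=3\alpha\iota^2$. For every sequence of targets, $w_n$ is nonincreasing and*
$$w_n\le B/n+\alpha.$$
*If the targets are i.i.d. with mean $\mu$, then with probability at least $1-1/T$, for all $n\le T$,*
$$|Q_n-\mu|\le\tfrac12w_n+\epsilon,\qquad\text{and}\qquad w_n\ge\frac{B}{16n}\quad\text{if }\ \frac L\alpha\le n\le\frac{L^2}{4\alpha^2\iota}.$$

The proof is in Appendix A.1. The error that remains when the members agree is $\tilde O(\alpha)$, in place of the usual $\sqrt\alpha$. This allows a step size of order $T^{-1/2}$ to be both fast and accurate.

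### 4.2 Propagation of uncertainty

As in Zanger et al. (2024), local disagreement must be propagated to earlier states. We back up the sum of the value and the bonus.

**Algorithm 1.** Keep one pair on $[0,L_h]$ for each $(h,s,a)$. Define
$$U_h(s,a)=Q_h(s,a)+\beta\,w_h(s,a),\qquad V_h(s)=\min\{L_h,\max_aU_h(s,a)\},\qquad V_{H+1}=0.$$
At stage $h$, play an action maximizing $U_h(s,\cdot)$. Observe $(r,s')$ and update that action's pair by (3) with $y=r+V_{h+1}(s')$.

**Theorem 2.** *For $\beta\ge\frac12$, $1/T\le\alpha\le1$ and $K\ge H/\alpha$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\beta\iota^2\big(H^2\alpha T+H^4SA/\alpha\big).$$
*With $\alpha=\min\{1,H\sqrt{SA/T}\}$, its regret is at most $C\beta\iota^2H^3\sqrt{SAT}$.*

The proof is in Appendix A.2. The main difficulty is that bootstrapped targets drift, so old targets must be forgotten. We show that, up to $\epsilon$, the upper member is at most $B/m$ above the largest of its last $m$ target means, *simultaneously for every $m$*. The window length can thus be chosen in the analysis, and the algorithm needs no schedule. At $\beta=\frac12$ the index equals $Q^+$, so the theorem also covers a single greedy learner.

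### 4.3 Is either projection enough on its own?

We now remove one projection and keep the rest of the agent. Let $H=S=1$ and $A=2$. Let $U^C$ and $U^Q$ be the indices $Q+\beta w$ of pairs that start at $\delta_1$ and $\delta_0$ and use (1) and (2), respectively, with $\nu=\delta_y$. The categorical grid may be any grid with endpoints $0$ and $1$.

**Theorem 3.** *For all sufficiently large $T$, every $\alpha\in(0,1]$, every $K$, every $\beta\in[\frac12,T^{1/5}]$ and every $\omega\in[0,1]$, there is a two-armed bandit on which the agent that maximizes $\omega U^C+(1-\omega)U^Q$ has regret at least $cT^{2/3}$.*

The proof is in Appendix A.3. The case $\omega=1$ includes scalar Q-learning with optimistic initialization and a constant step size.

## 5 Minimax-optimal exploration with composed projections

To obtain the optimal dependence on $H$, we split the value into a reference, which soon stops changing, and a small remainder. Propagated disagreement decides when to fix the reference.

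A *rounded learner* on an interval $I$ runs (4) with $K$ thresholds at the midpoints of equal cells of $I$. Its constant step size is $|I|^2/B$ for barrier $B$. Targets are clipped to $I$, as $\Pi_C$ prescribes. It reports its mean after each atom is rounded to the nearer endpoint:
$$\hat Q=\min I+\frac{|I|}K\,\#\{k:x_k\ge\tfrac12\}.$$

**Algorithm 2.** For each $(h,s)$ keep three numbers, initially $R_h(s)=V_h(s)=L_h$ and $W_h(s)=0$. All three are zero at stage $H+1$. For each $(h,s,a)$ keep four rounded learners:

| Learner | Interval | Start | Barrier | Target |
|---|---|---|---|---|
| $Q^+$ | $[0,H]$ | top | $B_0$ | $r+R_{h+1}(s')$ |
| $Q^-$ | $[0,H]$ | bottom | $B_0$ | $r+W_{h+1}(s')$ |
| $X$ | $[0,H]$ | top | $B$ | $r+R_{h+1}(s')$ |
| $Y$ | $[-2,0]$ | top | $B/H$ | $V_{h+1}(s')-R_{h+1}(s')$ |

Put $\kappa=1/(5H)$. Call $(h,s)$ *settled* if $R_h(s)-W_h(s)\le L_h/H$.

- At an unsettled state, play an action maximizing $Q^+$ and update its learners $Q^+$ and $Q^-$. Then set
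$$R\leftarrow\min\{R,\max_aQ^++\kappa\},\qquad W\leftarrow\max\{W,\max_aQ^--\kappa\},\qquad V\leftarrow R.$$
- At a settled state, play an action maximizing $X+Y$ and update its learners $X$ and $Y$. Then set $V\leftarrow\min\{V,\max_a(X+Y)\}$.

**Theorem 4.** *With $B_0=5H^3\iota$, $B=\sqrt{HT/(SA)}+40H^2\iota$ and $K\ge B$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\iota\sqrt{H^3SAT}+C\iota^2H^7SA.$$

The proof is in Appendix A.4. No variance is estimated. Rounding makes each learner's error depend on the variance of its targets automatically.

## 6 Conclusion

Composing the categorical and quantile projections gives a learner whose constant step size behaves like a decaying one, and an ensemble whose disagreement behaves like an inverse count. This suffices for minimax-optimal exploration. With either projection alone, the basic agent is polynomially worse.

The results have limits. They are tabular and assume that $T$ is known. The atoms encode the information a counter would hold, at a cost of order $\sqrt T$ atoms per learner. The two-atom projection also discards the shape of the return distribution. Finally, our theorems do not cover PE-DQN itself, with its softmax member, cross-projection bonus and neural networks. Update (3) is a gradient step on a convex loss and can be applied to network outputs. Whether its advantage survives generalization between states remains open.

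## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- A. Cassel, A. Rosenberg. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- Z. Cheng, X. Li, Y. Peng, Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.
- W. Dabney, M. Rowland, M. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- E. Even-Dar, Y. Mansour. Convergence of optimistic and incremental Q-learning. *NIPS*, 2001.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
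- J. Langford, B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- G. Li, L. Shi, Y. Chen, Y. Gu, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS*, 2021.
- C. Lyle, P. Castro, M. Bellemare. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.
- I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. *NIPS*, 2016.
- E. Page. Continuous inspection schemes. *Biometrika*, 1954.
- M. Rowland, M. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- M. Rowland et al. The statistical benefits of quantile temporal-difference learning for value estimation. *ICML*, 2023.
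- A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.
- D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. *NeurIPS*, 2023.
- K. Wang, K. Zhou, R. Wu, N. Kallus, W. Sun. The benefits of being distributional: small-loss bounds for reinforcement learning. *NeurIPS*, 2023.
- M. Zanger, W. Böhmer, M. Spaan. Diverse projection ensembles for distributional reinforcement learning. *ICLR*, 2024. arXiv:2306.07124.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A Appendix

For one learner, let $y_i$ be its $i$-th target and $\mu_i$ the mean of $y_i$ given the history just before it is drawn. For one atom with threshold $c$, let $x_n$ be its position after $n$ updates, and put $d_i=(y_i-c)/B$. We use two elementary facts.

**P.1** For $j<n$,
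$$x_n\le\max\Big\{x_j+\sum_{j<i\le n}d_i,\ \max_{j<l\le n}\sum_{l<i\le n}d_i\Big\}.$$
This follows by induction from $x_i\le\max\{0,x_{i-1}+d_i\}$. The same bound holds for $1-x$ with $-d_i$ in place of $d_i$.

**P.2** If $f:[0,L]\to[0,1]$ is unimodal, then $\Delta\sum_kf(c_k)\le\Delta+\int_0^Lf$. To see this, compare each term except the largest with the integral over the adjacent interval towards that largest term.

### A.1 Proof of Proposition 1

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$, every pair satisfies
$$\Big|\sum_{l<i\le n}(y_i-\mu_i)\Big|\le L\sqrt{(n-l)\iota}\qquad\text{for all }l<n\le T. \tag{5}$$
This allows for up to $SAH$ pairs with adaptively chosen targets. Increments of updates that never occur are set to zero.

**Lemma 5.** *Under the parameter conditions of Proposition 1, on the event (5):*

*(a) $Q_n^+\ge\min_{i\le n}\mu_i-\epsilon$ and $Q_n^-\le\max_{i\le n}\mu_i+\epsilon$ for $n\ge1$.*

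*(b) $Q_n^+\le\max_{n-m<i\le n}\mu_i+B/m+\epsilon$ for $1\le m\le n$.*

*(c) $Q_n^+-Q_j^+\le\big(\max_{j<i\le n}\mu_i-\min_{i\le j}\mu_i\big)_++2\epsilon$ for $1\le j<n$.*

*Proof.* Let $\psi(u)=\min\{1,\alpha\iota/u\}$ for $u>0$. Since $\Delta\le\alpha$,
$$3\Delta+\int_0^L\psi\le\alpha\iota\,(4+\log(HT))\le\epsilon.$$
Suppose $\mu_i\le c-u$ on a block of $m$ consecutive updates, where $u>0$. Then (5) gives
$$\sum_{\text{block}}d_i\le\frac{L\sqrt{m\iota}-mu}{B}\le\frac{\alpha\iota}{2u}-\frac{mu}{2B}. \tag{6}$$
If instead $\mu_i\ge c+u$, the same bound holds for $-\sum d_i$.

(a) Let $a=\min_{i\le n}\mu_i$. The upper member starts at $x_0=1$. For $c<a$, P.1 and (6) give $1-x_n\le\psi(a-c)$. Summing with P.2 yields
$$L-Q_n^+\le L-a+2\Delta+\int_0^L\psi.$$
The lower member is symmetric.

(b) Let $b$ be the maximum in the statement. For $c=b+u$ with $u>0$, P.1 with $j=n-m$ gives
$$x_n\le\big(1-mu/(2B)\big)_++\psi(u).$$
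The first term integrates to at most $B/m$. Bound $x_n$ by $1$ for $c\le b$, and sum with P.2.

(c) Let $a=\min_{i\le j}\mu_i$ and $b=\max_{j<i\le n}\mu_i$. For $c<a$, we have $x_n-x_j\le1-x_j\le\psi(a-c)$. For $c>b$, P.1 and (6) give $x_n-x_j\le\psi(c-b)$. The remaining thresholds lie in $[a,b]$ and contribute at most $(b-a)_++\Delta$ to the mean. Sum with P.2. ∎

*Proof of Proposition 1.* Fix a threshold $c$. Let $\Sigma_j=\sum_{i\le j}d_i$, with $\Sigma_0=0$, and let $\varrho_n=\max_{j\le n}\Sigma_j-\min_{j\le n}\Sigma_j$. While $\varrho_n<1$, induction gives
$$x_n^+=1+\Sigma_n-\max_{j\le n}\Sigma_j,\qquad x_n^-=\Sigma_n-\min_{j\le n}\Sigma_j.$$
When $\varrho_n$ first reaches $1$, the members meet at an endpoint, and they coincide from then on. Hence
$$x_n^+-x_n^-=(1-\varrho_n)_+,$$
which is nonincreasing. We have $\varrho_n\ge|\Sigma_n|=n|\bar y_n-c|/B$, where $\bar y_n$ is the average target. Thus P.2 gives $w_n\le B/n+\Delta$.

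For i.i.d. targets, Lemma 5(a) gives $|Q_n-\mu|\le w_n/2+\epsilon$. In the stated range of $n$, (5) implies $\varrho_n\le n|c-\mu|/B+\frac12$. The interval $[0,L]$ extends at least $L/2\ge B/(2n)$ to one side of $\mu$. Summing over the thresholds on that side,
$$w_n\ge\int_0^{B/(2n)}\Big(\frac12-\frac{nu}B\Big)du-\frac\Delta2=\frac B{8n}-\frac\Delta2\ge\frac B{16n}.$$
The last step uses $B/n\ge4\alpha\iota\ge8\Delta$. ∎

### A.2 Proof of Theorem 2

A superscript $t$ denotes a table at the start of episode $t$. In both algorithms these tables determine $\pi_t$, and the stage-$h$ targets use the stage-$(h+1)$ tables from that time. The next two lemmas are also used for Theorem 4.

**Lemma 6.** *Let $z_1\ge\dots\ge z_N$ with $N\le T$, and let $B'\ge0$. Suppose $u_1\le z_N+D$ and $u_{n+1}\le z_{n-m+1}+B'/m$ for all $1\le m\le n<N$. Then for every $q\ge1$,*
$$\sum_{n=1}^N(u_n-z_n)\le\frac1q\sum_{n=1}^N(z_n-z_N)+D+(q+1)B'\iota.$$

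*Proof.* Let $f(x)=z_{\lfloor x\rfloor+1}-z_N$, which is nonnegative and nonincreasing on $[0,N)$. Choosing $m=\lceil n/(q+1)\rceil$ gives
$$u_{n+1}-z_N\le f\Big(\frac{nq}{q+1}\Big)+\frac{(q+1)B'}n.$$
The first terms sum to at most
$$\int_0^{N-1}f\Big(\frac{xq}{q+1}\Big)dx\le\Big(1+\frac1q\Big)\sum_n(z_n-z_N).$$
The second terms sum to at most $(q+1)B'\iota$. Add the bound on $u_1$ and subtract $\sum_n(z_n-z_N)$. ∎

For $\xi\ge0$, define
$$E_h^t=V_h^t(s_h^t)-\mathcal T_hV_{h+1}^t(s_h^t,a_h^t),\qquad F_h^t=P_h\big(V_{h+1}^t-V_{h+1}^{\pi_t}\big)(s_h^t,a_h^t)+\xi.$$

**Lemma 7.** *Suppose $|V_h^t|\le2H$ always. Suppose that, with probability at least $1-1/T$, we have $V_h^t\ge V_h^*-\xi$ for all $h,t$, and*
$$\sum_tE_h^t\le\frac2H\sum_tF_h^t+\Gamma_h\qquad\text{for all }h,$$
*where $\Gamma_h\ge0$ may be random. Then $\mathrm{Reg}(T)\le C\big(T\xi+\sum_h\mathbb E\Gamma_h+H^2\big)$.*

*Proof.* Let $D_h=T\xi+\mathbb E\sum_t(V_h^t-V_h^{\pi_t})(s_h^t)$. Then
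$$D_h=D_{h+1}+\mathbb E\sum_tE_h^t,\qquad \mathbb E\sum_tF_h^t=D_{h+1}.$$
The failure event contributes at most $CH$ in expectation, so
$$D_h\le(1+2/H)D_{h+1}+\mathbb E\Gamma_h+CH.$$
Unroll from $D_{H+1}=T\xi$, and use $\mathrm{Reg}(T)\le D_1+CH$. ∎

*Proof of Theorem 2.* Work on the event (5). The index is $U=Q^++(\beta-\frac12)w$. If a stage-$h$ pair is updated in episodes $t_1<\dots<t_N$, its target means are $\mu_i=\mathcal T_hV_{h+1}^{t_i}(s,a)$.

Backward induction on $h$ gives
$$V_h^t\ge V_h^*-L_h\epsilon,\qquad V_h^{t'}\le V_h^t+2L_h\epsilon\quad\text{for }t\le t'. \tag{7}$$
The first inequality follows from Lemma 5(a) and $U\ge Q^+$. The second follows from Lemma 5(c) and the monotonicity of $w$. Pairs not yet updated cause no difficulty, since $Q_0^+=L_h$ is the largest possible value. Set $\xi=H\epsilon$.

Fix a pair. Let $u_n$ be $V_h^{t_n}(s)$, which is at most the pair's index before its $n$-th update. Let
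$$z_n=\max_{n\le i\le N}\mu_i+\epsilon+\beta\alpha.$$
Lemma 5(b) and $w_n\le B/n+\alpha$ verify the hypothesis of Lemma 6, with $D=H$ and $B'=(1+\beta)H^2/\alpha$. By (7) and $V^{\pi_t}\le V^*$,
$$z_n-\mu_n\le(2H+1)\epsilon+\beta\alpha,\qquad z_n-z_N\le\mu_n-\mu_N+2H\epsilon\le F_h^{t_n}+2H\epsilon.$$

Apply Lemma 6 with $q=H$ and sum over $(s,a)$. Since $F_h^t\ge0$, the hypothesis of Lemma 7 holds with
$$\Gamma_h=C\beta\big(H\epsilon T+H^3SA\iota/\alpha\big).$$
This proves the first bound. The second follows by substitution if $T\ge H^2SA$, and from $\mathrm{Reg}(T)\le HT$ otherwise. ∎

### A.3 Proof of Theorem 3

Both updates preserve the order of the members. Let $Q^\pm$ now denote the $\omega$-weighted averages of the categorical and quantile means. Then $w=Q^+-Q^-$, and the index is $U=Q^++(\beta-\frac12)w$. Each categorical mean follows $Q\leftarrow Q+\alpha(y-Q)$. We attach to each arm an i.i.d. sequence of rewards, and index its estimates by its own number of pulls.

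**Small steps: $\alpha\le T^{-2/3}$.** Let the arms pay $0$ and $\frac12$ deterministically, and put $n=\lfloor T^{2/3}/4\rfloor$. After $n$ pulls of the better arm, the average of its two members is still $\frac12$. The categorical disagreement is $(1-\alpha)^n$ and the quantile disagreement is $1-\alpha n$. Its index has therefore fallen by at least $\beta\alpha n/2$.

One update changes either arm's index by at most $2\beta\alpha$. So the better arm can be pulled more than $n$ times only after the worse arm has been pulled at least $n/4$ times. In either case the regret is at least $n/8$.

**Large steps: $\alpha>T^{-2/3}$.** Let the first arm pay uniform rewards on $[0,1]$, and put $n=\lfloor T/2\rfloor$. We show that, for absolute constants $0<c_1\le\frac18$ and $c_2>0$,
$$\Pr\big(Q_n^+\le\tfrac12-2c_1\sqrt\alpha\big)\ge c_2,\qquad \mathbb Ew_n\le\min\Big\{4\alpha,\frac2{\alpha n}\Big\}. \tag{8}$$

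Assume (8) for the moment. Its second part gives $\beta\,\mathbb Ew_n/\sqrt\alpha\le CT^{1/5}n^{-1/4}\to0$. By Markov's inequality, $U_n<z:=\frac12-c_1\sqrt\alpha$ with probability at least $c_2/2$. Let the second arm pay $z$ deterministically. Its upper mean, and hence its index, never falls below $z$. On that event the first arm is pulled at most $n$ times, so
$$\mathrm{Reg}(T)\ge\tfrac14c_1c_2\,T\sqrt\alpha\ge cT^{2/3}.$$

It remains to prove (8). The implicit step differs from the ordinary step only when $y$ lies in an interval of length $\alpha$, and then by at most $\alpha$. Thus each quantile atom satisfies
$$\theta_i-\tau=(1-\alpha)(\theta_{i-1}-\tau)+\alpha\zeta_i+e_i,\qquad \zeta_i=\theta_{i-1}-\mathbb 1\{y_i<\theta_{i-1}\},\qquad \mathbb E|e_i|\le\alpha^2.$$
The $\zeta_i$ are martingale differences bounded by $1$. The categorical mean satisfies the same recursion with $\tau=\frac12$, $\zeta_i=y_i-\frac12$ and $e_i=0$.

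For large $T$ and $i\ge T/4$, we have $(1-\alpha)^i\le\alpha$. Unrolling the recursion gives
$$|\mathbb E\theta_i-\tau|\le2\alpha,\qquad \mathbb E|\theta_i-\tau|\le\sqrt\alpha+2\alpha. \tag{9}$$
In particular $\mathbb Ew_n\le4\alpha$.

For the other bound on $w_n$, view the quantile update as a function of $\theta$. It has slope $0$ where it stops at $y$, and slope $1$ elsewhere. At every $\theta\in[0,1]$, stopping has probability at least $\alpha\min\{\tau,1-\tau\}$. The expected gap between the members at level $\tau$ is therefore at most $e^{-\alpha n\tau}+e^{-\alpha n(1-\tau)}$. By convexity, its average over the midpoints $\tau_k$ is at most $2/(\alpha n)$. The categorical gap $(1-\alpha)^n$ obeys the same bound.

We turn to the first part of (8). Let $\bar\zeta_i$ be the average of the upper members' increments, with the weights that define $Q^+$. Put
$$M=\alpha\sum_{i\le n}(1-\alpha)^{n-i}\bar\zeta_i,\qquad\text{so that}\qquad \mathbb E\big|Q_n^+-\tfrac12-M\big|\le2\alpha.$$
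The conditional covariance of $\zeta_i$ with $y_i$ is $\theta_{i-1}(1-\theta_{i-1})/2$ for a quantile atom, and $1/12$ for the categorical mean. Also $K^{-1}\sum_k\tau_k(1-\tau_k)\ge1/6$.

Suppose $\alpha\le\alpha_0$, a small absolute constant. For $i>n-1/\alpha$, (9) gives $\mathbb E[\bar\zeta_i(y_i-\frac12)]\ge1/24$. By Cauchy–Schwarz, $\mathbb E\bar\zeta_i^2\ge1/48$, and hence $\mathbb EM^2\ge c\alpha$. Azuma's inequality gives $\mathbb EM^4\le C\alpha^2$. Since $M$ is centred, Hölder's inequality yields
$$\mathbb E(-M)_+=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge c\sqrt\alpha.$$
By the Paley–Zygmund inequality, $\Pr(M\le-3c_1\sqrt\alpha)\ge2c_2$ for suitable absolute $c_1,c_2$. The remainder exceeds $c_1\sqrt\alpha$ with probability at most $2\sqrt\alpha/c_1$, which is at most $c_2$ after decreasing $\alpha_0$.

If $\alpha>\alpha_0$, let $m=\lceil8/\alpha_0\rceil$. With probability $8^{-m}$, the last $m$ rewards are all below $\frac18$. Each quantile atom is then at most $\frac18+(1-\alpha m(1-\tau_k))_+$, and the categorical mean is at most $\frac18+(1-\alpha)^m$. Hence
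$$Q_n^+\le\tfrac18+\tfrac1{\alpha m}\le\tfrac14\le\tfrac12-2c_1\sqrt\alpha.$$
Decreasing $c_2$ completes the proof of (8). ∎

### A.4 Proof of Theorem 4

For a rounded learner with barrier $B'$, put $\lambda'=4\iota/B'$ and
$$\mu_i^\pm=\pm\frac1{\lambda'}\log\mathbb E\big[e^{\pm\lambda'y_i}\mid\text{past}\big].$$
These quantities are monotone in the target. Hoeffding's lemma, and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, give
$$|\mu_i^\pm-\mu_i|\le\frac{\lambda'|I|^2}8,\qquad |\mu_i^\pm-\mu_i|\le\lambda'\operatorname{Var}(y_i\mid\text{past})\ \text{ if }\lambda'|I|\le1. \tag{10}$$

**Lemma 8.** *Let $\Delta$ bound the spacing of the thresholds. With probability at least $1-1/T$, every learner in Algorithm 2 that starts at the top satisfies, for $1\le m\le n$,*
$$\min_{i\le n}\mu_i^--\Delta\ \le\ \hat Q_n\ \le\ \max_{n-m<i\le n}\mu_i^++B'/m+\Delta.$$
*On the same event, every learner that starts at the bottom satisfies*
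$$\min_{n-m<i\le n}\mu_i^--B'/m-\Delta\ \le\ \hat Q_n\ \le\ \max_{i\le n}\mu_i^++\Delta.$$

*Proof.* Over any fixed block of updates, $\exp(\lambda'\sum(y_i-\mu_i^+))$ and $\exp(\lambda'\sum(\mu_i^--y_i))$ have mean one. By Markov's inequality and a union bound, with probability at least $1-8SAHT^2e^{-\iota}=1-1/T$, both sums are at most $B'/4$ for all blocks and learners.

Consider a learner that starts at the top. If $c\le\min_{i\le n}\mu_i^-$, then P.1 gives $1-x_n\le\frac14$. If $c\ge\max_{n-m<i\le n}\mu_i^++B'/m$, then P.1 gives $x_n\le\max\{1+\frac14-1,\frac14\}=\frac14$. Counting thresholds proves the first display. The second is symmetric. ∎

We work on this event. Put $\lambda=4\iota/B$, $\xi=4\lambda H^2$ and $\Delta=2H/K$. The parameter choices give
$$\lambda\le\frac1{10H^2},\qquad \xi\le1,\qquad \Delta\le\lambda H\le\frac1{10H}.$$
Write $\mathcal T^\pm f=\pm\lambda^{-1}\log\mathbb Ee^{\pm\lambda(r+f(s'))}$ and $G=V-R$. We omit stage indices where they are clear.

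By construction, $R$, $V$ and $G$ are nonincreasing in time, and $W$ is nondecreasing. At unsettled states $G=0$. At settled states $R$ and $W$ never change again. By (10), the error $|\mu_i^\pm-\mu_i|+\Delta$ is at most $\kappa$ for $Q^\pm$, and at most $\lambda H/2+\Delta$ for $Y$.

**Step 1: optimism.** Let $\pi^*$ be a deterministic optimal policy, and let $\sigma_h^2(s,a)=\operatorname{Var}(r+V_{h+1}^*(s'))$. Define $\underline V_{H+1}=0$ and
$$\underline V_h(s)=\big(\mathcal T_h\underline V_{h+1}-2\lambda\sigma_h^2\big)(s,\pi_h^*(s))-3\lambda H.$$
By the law of total variance, the $\sigma_h^2$ have expected sum at most $H^2/4$ under $\pi^*$. Hence $V^*-\xi\le\underline V\le V^*$. We prove by induction over episodes that
$$W\le V^*\le R,\qquad V\ge\underline V. \tag{11}$$
These inequalities imply $R\le V^*+1$ at settled states and $-2\le G\le0$ everywhere. So no target is clipped while they hold.

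Lemma 8 gives $Q^++\kappa\ge Q^*\ge Q^--\kappa$, which preserves $W\le V^*\le R$. For the second inequality in (11), it suffices to show $X+Y\ge\underline V_h(s)$ for the optimal action at a settled state. This is clear before that action's first update.

Otherwise, take the stage-$(h+1)$ tables at its latest update. By Lemma 8 and the monotonicity of $R$ and $G$,
$$X+Y\ge\mathcal T^-R+PG-\lambda H/2-2\Delta.$$
Let $\tilde R$ equal $R$ at settled states and $V^*$ elsewhere. Then
$$\tilde R\le R,\qquad 0\le\tilde R-V^*\le1,\qquad \tilde R+G\ge\underline V.$$
By (10),
$$\mathcal T^-R\ge\mathcal T^-\tilde R\ge\mathcal T\tilde R-\lambda\big(2\sigma_h^2+\tfrac12\big).$$
Therefore $X+Y\ge\mathcal T\underline V_{h+1}-2\lambda\sigma_h^2-3\lambda H=\underline V_h(s)$, which proves (11).

**Step 2: few visits are unsettled.** Let $N_h$ be the number of visits to unsettled states at stage $h$. Define $Z_h=(R_h-W_h-L_h/H)_+$. This is nonincreasing in time and vanishes exactly at settled states.

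Suppose the unsettled visits to $(h,s,a)$ occur in episodes $t_1<t_2<\cdots$. The action played maximizes $Q^+$. At visit $n+1$, Lemma 8 therefore gives, for $1\le m\le n$,
$$R_h(s)-W_h(s)\le(Q^+-Q^-)(s,a)+2\kappa\le P_h(R-W)_{h+1}^{t_{n-m+1}}+\frac{2B_0}m+4\kappa.$$
Since $L_h/H-L_{h+1}/H=5\kappa$,
$$Z_h(s)+\kappa\le P_hZ_{h+1}^{t_{n-m+1}}+2B_0/m.$$

Apply Lemma 6 with $u_n=Z_h^{t_n}(s)+\kappa$, $z_n=P_hZ_{h+1}^{t_n}(s,a)$, $D=2H$ and $q=H$. Sum over $(s,a)$ and take expectations. The failure event adds at most $2H$. With $\mathcal Z_h=\mathbb E\sum_tZ_h^t(s_h^t)$, we obtain
$$\mathcal Z_h+\kappa\,\mathbb EN_h\le(1+1/H)\mathcal Z_{h+1}+CH^4SA\iota^2.$$
Unrolling from $\mathcal Z_{H+1}=0$ gives
$$\sum_h\mathbb EN_h\le CH^6SA\iota^2. \tag{12}$$

**Step 3: Bellman errors.** By (11), $F_h^t\ge0$. At an unsettled visit, $E_h^t\le2H$. At a settled visit, $V_h^t(s)\le X+Y$ for the action played, so
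$$E_h^t\le(X-\mathcal T^+R^t)+(\mathcal T^+R^t-\mathcal TR^t)+(Y-PG^t). \tag{13}$$
Fix $(h,s,a)$, with settled visits in episodes $t_1<\dots<t_N$. Let $p_h^t$ be the conditional probability that the successor at stage $h$ of episode $t$ is unsettled.

*First term.* Apply Lemma 6 with $z_n=\mathcal T^+R^{t_n}+\Delta$, $D=H$ and $q=1$. The derivative of $\mathcal T^+$ in its argument is an expectation under a tilted law, whose density is at most $e^{\lambda H}\le3$. Since $R$ is frozen at settled states,
$$z_n-z_N\le3P(R^{t_n}-R^{t_N})\le3Hp_h^{t_n}.$$
The first terms of (13) thus sum to at most
$$N\Delta+3H\sum_np_h^{t_n}+H+2B\iota.$$

*Second term.* Let $v_h^t$ be the conditional variance of $r+V_{h+1}^{\pi_t}(s')$ at the pair played. We have $0\le R^t-V^{\pi_t}\le H$ and $R^t\le V^t+2$. By (10),
$$\mathcal T^+R^t-\mathcal TR^t\le2\lambda v_h^t+2\lambda H\,P(R^t-V^{\pi_t})\le2\lambda v_h^t+4\lambda H+F_h^t/H.$$

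*Third term.* Apply Lemma 6 with $z_n=PG^{t_n}+\lambda H/2+\Delta$, $B'=B/H$, $D=2$ and $q=H$. Since $R$ is nonincreasing, (11) gives
$$z_n-z_N\le P(V^{t_n}-V^{t_N})\le F_h^{t_n}.$$
The third terms thus sum to at most
$$N(\lambda H/2+\Delta)+\frac1H\sum_nF_h^{t_n}+2+2B\iota.$$

**Step 4: summation.** Adding these bounds over $(s,a)$ verifies the hypothesis of Lemma 7 with
$$\Gamma_h=2HN_h+\sum_t\big(3Hp_h^t+2\lambda v_h^t\big)+7\lambda HT+SA(4B\iota+3H).$$
We have $\mathbb E\sum_tp_h^t=\mathbb EN_{h+1}$, where $N_{H+1}=0$. By the law of total variance, $\mathbb E\sum_hv_h^t\le H^2/4$ in each episode. Lemma 7 and (12) now give
$$\mathrm{Reg}(T)\le C\Big(\frac{\iota H^2T}B+\iota HSAB+\iota^2H^7SA\Big).$$
Substituting $B=\sqrt{HT/(SA)}+40H^2\iota$ proves the theorem. ∎
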